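# How Many Sample Paths Does Uniform Simulation of Gaussian Extremes Need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Uniformly efficient importance sampling allows one set of simulated paths to be reused for a whole class of mean and variance functions. Existing guarantees apply to each pair of functions fixed in advance, and not to a pair selected with the help of the paths. We ask how many stored paths are needed for all the estimates to have relative error at most $\varepsilon$ at once. Take a stationary field of roughness index $\alpha\in(0,2)$ on $[0,1]^d$, a level $b$, and $\beta$-Hölder mean and variance functions. We show that the answer has exact order

$$\frac{b^2}{\varepsilon}\,\min\Big\{\Big(\frac{b^2}{\varepsilon}\Big)^{d/\beta},\ \Big(\frac{b}{\varepsilon}\Big)^{2d/\alpha}\Big\}.$$

The lower bound holds for every choice of paths and every way of combining their exceedance indicators. Weighted sums attain it, up to a logarithmic factor in the single case $d=\beta=1$.

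## 1. Introduction

Let $f$ be a continuous stationary Gaussian random field with zero mean and unit variance, observed on $T=[0,1]^d$. For a standard deviation function $\sigma$ and a mean function $\mu$, put

$$w_{\sigma,\mu}(b)=P\Big(\sup_{t\in T}\{\sigma(t)f(t)+\mu(t)\}>b\Big).$$

We study how well one finite collection of paths can reproduce these probabilities when $b$ is large and $(\sigma,\mu)$ ranges over a Hölder class.

For one pair $(\sigma,\mu)$, asymptotic approximations are classical [2, 18], and efficient importance samplers were constructed in [1, 14]. Samplers that serve a family of events were studied in [7] for random sums. Beh and Morio [3] characterize the sampler that minimizes the largest relative variance over finitely many events. For Gaussian fields, Xu [20] and Li and Xu [15] constructed a single change of measure that is polynomially efficient over the whole class. One motivation in [15] is that model parameters can then be tuned without simulating again.

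A tuned pair depends on the sample, so the guarantee in [15] does not cover it. Tuning requires the estimates to be accurate simultaneously. Kuelbs and Zinn [12] obtained such statements in absolute error for ordinary Monte Carlo, with a root-$n$ rate for sufficiently small classes of boundaries. Simultaneous relative error is the subject of coreset and sparsification theory [5, 10, 13]. Those general results apply after discretization, but they spend at least $\varepsilon^{-2}$ paths per grid site and give no lower bound for a given field.

This paper determines the required number of paths jointly in $b$ and $\varepsilon$. To our knowledge the question has not been considered before. The answer has three consequences.

- Unless $d=\beta=1$, no estimator based on the exceedance indicators of $n$ stored paths is simultaneously accurate at rate $n^{-1/2}$.
- Polynomially many paths suffice even if the Hölder condition on $\sigma$ and $\mu$ is dropped.
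- For $\alpha/2<\beta<\alpha$, the exponents of both $b$ and $\varepsilon$ change when $\varepsilon$ passes a critical power of $b$.

Section 2 defines the criteria. Section 3 states the results and constructs the sampler, and Section 4 works out examples. The proofs are in Section 5.

## 2. Efficiency Criteria

### 2.1. The setting and uniform efficiency

We write $|\cdot|$ for the maximum norm, $r(t)=Ef(0)f(t)$, and $\bar\Phi$ for the standard normal tail. Fix $\mu_l\le\mu_u$ and $0<\sigma_l\le\sigma_u$, with $\mu_l<\mu_u$ or $\sigma_l<\sigma_u$. Fix also $\kappa_H>0$ and $\beta\in(0,1]$. As in [15], let $\mathcal C$ be the class of pairs satisfying the following condition.

**C1.** For all $s,t\in T$, we have $\mu(t)\in[\mu_l,\mu_u]$, $\sigma(t)\in[\sigma_l,\sigma_u]$ and
$$|\sigma(s)-\sigma(t)|+|\mu(s)-\mu(t)|\le\kappa_H|s-t|^\beta.$$

We also allow $\beta=0$, which stands for all continuous pairs with values in these ranges. The field satisfies the next condition throughout.

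**C2.** The field $f$ is stationary on $\mathbb R^d$. For some $\alpha\in(0,2)$, its spectral density $\psi(\omega)$ lies between two positive multiples of $(1+|\omega|)^{-d-\alpha}$.

This covers $r(t)=\exp(-\|t\|_2^\alpha)$ and the Matérn fields of smoothness less than one.

Let $Z_{\sigma,\mu}$ be an average of $n$ importance sampling replicates. Corollary 1 of [15] gives

$$\sup_{(\sigma,\mu)\in\mathcal C}P\big(|Z_{\sigma,\mu}/w_{\sigma,\mu}(b)-1|>\varepsilon\big)\le\delta \tag{1}$$

with $n$ polynomial in $b$, $1/\varepsilon$ and $1/\delta$.

### 2.2. The issue of reuse and an example

Each pair defines a *boundary* $u=(b-\mu)/\sigma$. A path $x$ *crosses* $u$ if $x(t)>u(t)$ for some $t\in T$. Thus $w_{\sigma,\mu}(b)$ is the probability $w(u)$ that $f$ crosses $u$.

**Example 1.** Start from a constant boundary $a$. For each stored path whose maximum lies in $(a,a+\eta]$, mark one point where it exceeds $a$. Raise the boundary to $a+\eta$, except for narrow notches that descend to $a$ at the marked points. Exactly the same stored paths cross the new boundary, so the estimate does not change. If the notches occupy little of $T$, one expects the true probability to fall by a proportion of order $b\eta$. The proof of Theorem 1 confirms this.

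### 2.3. Simultaneous accuracy

**Definition 1.** A *library* of size $n$ is a list of bounded functions $x_1,\dots,x_n$ on $T$. The *pattern* of $(\sigma,\mu)$ is the vector of indicators $\mathbf 1\{x_i\text{ crosses }u\}$, $1\le i\le n$. The library is *$\varepsilon$-accurate* if some function $Z_{\sigma,\mu}$ of the pattern satisfies

$$\sup_{(\sigma,\mu)\in\mathcal C}|Z_{\sigma,\mu}/w_{\sigma,\mu}(b)-1|\le\varepsilon. \tag{2}$$

Let $n^*(b,\varepsilon)$ be the smallest size of such a library. Let $n^*_{\rm lin}(b,\varepsilon)$ be the smallest size when the estimator must be $\sum_ip_i\mathbf 1\{x_i\text{ crosses }u\}$ with fixed weights $p_i\ge0$.

Each realization of an importance sample is a library with a linear estimator. This includes the estimator of [15], after its grid paths are extended by zero. Self-normalized, stratified, quasi-Monte Carlo and median-of-means versions are also functions of the pattern.

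## 3. Simultaneously Accurate Estimation

Put $D=b$ if $\sigma_l<\sigma_u$, and $D=1$ if $\sigma_l=\sigma_u$. For $0<\varepsilon\le1$ define

$$\ell(\varepsilon)=\max\Big\{\Big(\frac{\varepsilon}{Db}\Big)^{1/\beta},\Big(\frac\varepsilon b\Big)^{2/\alpha}\Big\},\qquad N(b,\varepsilon)=\frac{Db}{\varepsilon}\,\ell(\varepsilon)^{-d}. \tag{3}$$

The first entry of the maximum is zero when $\beta=0$. Let $\gamma=\max(\beta,\alpha/2)$. Let $\chi=\log^2(1/\varepsilon)$ if $d=\beta=1$, and $\chi=1$ otherwise.

The positive constants $c,C,b_0,\varepsilon_0$ depend only on the law of $f$ and on $\mathcal C$. The three theorems hold for all $b\ge b_0$ and $0<\varepsilon\le\varepsilon_0$, with no relation assumed between $b$ and $\varepsilon$.

### 3.1. A lower bound for all libraries

**Theorem 1.** *For every library of size at most $cN(b,\varepsilon)$, there are two pairs in $\mathcal C$ that have the same pattern and satisfy*
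$$w_{\sigma',\mu'}(b)\le(1-2\varepsilon)\,w_{\sigma,\mu}(b).$$
*In particular, the library is not $\varepsilon$-accurate.*

Altering a set only where it meets no sample point is the method of Schmidt [19] for convex sets; see also Dudley [6]. The additional work here is to show that the alteration removes enough probability in path space.

### 3.2. The change of measure

Every boundary takes values between $a_-=(b-\mu_u)/\sigma_u$ and $a_+=(b-\mu_l)/\sigma_l$. Define the levels

$$a_j=a_-+j/b,\qquad 0\le j\le j_*=\lfloor b(a_+-a_-)\rfloor.$$

Let $h$ be the largest power of $1/2$ not exceeding $b^{-2/\alpha}$. A closed dyadic cube of side $2^{-k}h$, $k\ge0$, has *generation* $k$. Cubes of generation zero are called *cells*. Write $t_I$ for the center of $I$ and $I'$ for its parent, and set $e_k=2^{-k\alpha/4}/b$. For $I$ of generation $k$ let

$$E_I(a)=\begin{cases}\{f(t_I)>a-e_0\},&k=0,\\ \{f(t_I)>a-e_k,\ f(t_{I'})\le a-e_{k-1}\},&k\ge1.\end{cases}$$

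> **Algorithm 1. Simulating $f$ under $Q$.**
> 1. Draw $j$ uniformly from $\{0,\dots,j_*\}$.
> 2. Draw a cube $I\subset T$, of any generation, with probability proportional to $P(E_I(a_j))$.
> 3. Draw the one or two values of $f$ that define $E_I(a_j)$, conditionally on this event.
> 4. Draw the rest of $f$ from its conditional law under $P$.

Let $V_j=\sum_{I\subset T}\mathbf 1_{E_I(a_j)}$, which has finite mean by Lemma 1 below. Then

$$\frac{dQ}{dP}=\frac1{j_*+1}\sum_{j=0}^{j_*}\frac{V_j}{EV_j}. \tag{4}$$

Mixing over levels comes from [15, 20], and conditioning on a random member of a union comes from [1, 9]. Using all generations ensures that $V_j\ge1$ whenever $\max_Tf>a_j$, which gives a deterministic bound on the weights.

**Theorem 2.** *Let $0<\delta<1$, let $X_1,\dots,X_n$ be independent draws from $Q$, and put*
$$Z_{\sigma,\mu}=\frac1n\sum_{i=1}^n\frac{dP}{dQ}(X_i)\,\mathbf 1\Big\{\sup_T(\sigma X_i+\mu)>b\Big\}.$$
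*Then (2) holds with probability at least $1-\delta$, provided that*
$$n\ge C\big\{\chi N(b,\varepsilon)+N(b,1)\,\varepsilon^{-2}\log(b/\delta)\big\}.$$

When $d>\gamma$, the first term dominates for $\varepsilon\le\{\log(b/\delta)\}^{-\gamma/(d-\gamma)}$. In that range Algorithm 1 is optimal among all libraries, up to a constant.

### 3.3. The optimal library size

Selecting the paths stratum by stratum removes the second term in Theorem 2.

**Theorem 3.** *Under C1 and C2,*
$$cN(b,\varepsilon)\le n^*(b,\varepsilon)\le CN(b,\varepsilon),\qquad cN(b,\varepsilon)\le n^*_{\rm lin}(b,\varepsilon)\le C\chi N(b,\varepsilon).$$

For fixed $b$, $N(b,\varepsilon)$ has order $\varepsilon^{-1-d/\gamma}$. This gives the following rate.

**Corollary 1.** *Fix $b\ge b_0$. As $n\to\infty$, the smallest simultaneous relative error attainable with $n$ paths has order $n^{-\gamma/(\gamma+d)}$. Unless $d=\beta=1$, Algorithm 1 attains this order in probability.*

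**Remark 1.** Divide $T\times[a_-,a_+]$ into boxes of width $\ell(\varepsilon)$ and height $\varepsilon/b$. There are about $N(b,\varepsilon)$ boxes. A bounded number of paths per box therefore suffices, although the paths themselves are infinite-dimensional.

**Remark 2.** The results count paths, not arithmetic operations. Algorithm 1 acts on continuous paths, like the continuous estimator in [14], and the upper bounds in Theorem 3 are existence results. We do not know whether weighted sums need a logarithmic factor when $d=\beta=1$. Differentiable fields are not covered by C2.

## 4. Examples

The orders in this section are computed from (3).

**Example 2.** Let $d=1$ and $r(t)=e^{-|t|}$, as in most of the numerical studies of [15]. Here $\alpha=1$, and $n^*(b,\varepsilon)$ has the following order.

| Class | $\sigma_l<\sigma_u$ | $\sigma_l=\sigma_u$ |
|---|---|---|
| $\beta=1$ | $b^4\varepsilon^{-2}$ | $b^2\varepsilon^{-2}$ |
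| $1/2<\beta<1$ | $\min\{(b^2/\varepsilon)^{1+1/\beta},\,b^4\varepsilon^{-3}\}$ | $(b/\varepsilon)^{1+1/\beta}$ |
| $0\le\beta\le1/2$ | $b^4\varepsilon^{-3}$ | $b^3\varepsilon^{-3}$ |

For $\beta=1$ and fixed $\delta$, the bound in [15] asks for slightly more than $b^{26}\varepsilon^{-6}$ grid paths to obtain (1). Theorem 2 obtains (2) from $O\big(b^4\varepsilon^{-2}\{\log b+\log^2(1/\varepsilon)\}\big)$ paths.

**Example 3.** Let $d=2$, $r(t)=e^{-\|t\|_2}$, $\beta=1$ and $\sigma_l<\sigma_u$. Then $n^*\asymp b^6\varepsilon^{-3}$. Even for Lipschitz means and variances, reused samples have simultaneous error at least of order $n^{-1/3}$.

**Example 4.** Let $\sigma_l<\sigma_u$ and $\alpha/2<\beta<\alpha$, and put $\varepsilon_*=b^{-2(\alpha-\beta)/(2\beta-\alpha)}$. Then

$$n^*\asymp\begin{cases}b^{2+2d/\alpha}\,\varepsilon^{-1-2d/\alpha},&\varepsilon\ge\varepsilon_*,\\ b^{2+2d/\beta}\,\varepsilon^{-1-d/\beta},&\varepsilon\le\varepsilon_*.\end{cases}$$

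The Hölder condition reduces the order of the library only at precisions finer than $\varepsilon_*$.

## 5. Proofs of main results

Throughout, $b$ is large and the constants $c,C$ may change from line to line. We use the elementary bounds

$$\bar\Phi(y')\le\bar\Phi(y)e^{-(y'^2-y^2)/2}\quad(0\le y\le y'),\qquad \bar\Phi(a+O(1/b))\asymp b^{-1}e^{-a^2/2}\quad(a\asymp b). \tag{5}$$

Let $\mathcal U$ be the set of boundaries of pairs in $\mathcal C$. We have $a_\pm\asymp b$ and $a_+-a_-\asymp D$. For $\beta>0$, every $u\in\mathcal U$ has $\beta$-Hölder constant at most $CD$.

Conversely, $\mathcal U$ contains every $u:T\to[a_-,a_+]$ with Hölder constant at most $cD$. To see this, restrict $(\sigma(t),\mu(t))$ to the segment from $(\sigma_u,\mu_u)$ to $(\sigma_l,\mu_l)$, along which $(b-\mu)/\sigma$ has derivative of order $D$. For $\beta=0$, $\mathcal U$ consists of all continuous $u:T\to[a_-,a_+]$.

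The lemmas below are proved in Section 5.1. The first collects estimates of the double-sum type [18].

**Lemma 1.** *Let $a\in[a_-,a_+]$, and let $J,J_1\subset[-1,2]^d$ be cells.*

1. *We have $\{\max_Jf>a\}\subset\bigcup_{I\subset J}E_I(a)$ and $\sum_{I\subset J}P(E_I(a))\le C\bar\Phi(a)$.*
2. *We have $P(\max_Jf>a,\ \max_{J_1}f>a)\le C\bar\Phi(a)\exp\{-cb^2\operatorname{dist}(J,J_1)^\alpha\}$.*
3. *For $u\in\mathcal U$, we have $w(u)\ge c\sum_I\bar\Phi(\min_Iu)$, where the sum is over the cells in $T$.*

In particular, $w(a)\asymp h^{-d}\bar\Phi(a)$ for constant boundaries.

**Lemma 2.** *Let $K\subset[-1,2]^d$ be a closed cube and $v\in C(K)$. Put $X=f-v$ and $M=\max_KX$. Then $X$ has an almost surely unique maximizer $t^*$ in $K$. Let $\mathcal T(\rho,\eta)$ be the event that $X(s)\ge M-\eta$ for some $s\in K$ with $|s-t^*|\ge\rho$. For all $\rho,\eta>0$ and $y\in[-\infty,\infty)$,*
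$$P(\mathcal T(\rho,\eta),\ M>y)\le C\eta\rho^{-\alpha/2}P(M>y),$$
*where $C$ does not depend on $K$ or $v$.*

Bounds on near-ties for general Gaussian processes appear in [4, 17]. The features needed here are the scale $\rho^{\alpha/2}$ and the factor $P(M>y)$.

**Lemma 3.** *Let $I\subset T$ be a cell, $a\in[a_-,a_+]$, and $v\in C(I)$ with $v\ge a$. Let $\xi\ge0$ be a measurable functional on $C(I)$ that is unchanged by adding constants. Put $\bar f(t)=a\,r(t-t_I)$. Then*
$$P\big(0<\max_I(f-v)\le\xi(f)\big)\le Cb\,\bar\Phi(a)\,\|\xi(f+\bar f)\|_2.$$

**Proof of Theorem 1.** Let $\tau\in(0,1]$, $\eta=\tau/b$ and $\rho=\kappa\ell(\tau)$, where $\kappa$ is a large constant. Call $t\in\mathbb R^d$ a *sharp peak* if

$$f(s)<f(t)\ \text{ for }0<|s-t|\le1,\qquad f(s)<f(t)-\eta\ \text{ for }\rho\le|s-t|\le1.$$

The cube $T$ contains at most one sharp peak. Let $q(a)$ be the probability that it contains one of height greater than $a$. By stationarity, a Borel set $F\subset T$ contains a sharp peak with height in $(a,a']$ with probability $\{q(a)-q(a')\}\operatorname{vol}(F)$.

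*Step 1: $cw(a)\le q(a)\le w(a)$ for $a\in[a_-,a_+]$.* The upper bound is clear. For the lower bound, take $K=[-1,2]^d$ and $v=0$ in Lemma 2. Suppose that $f$ exceeds $a$ somewhere in $[1/3,2/3]^d$, that $f\le a$ on $K\setminus T$, and that $\mathcal T(\rho,\eta)$ fails. Then $t^*$ is a sharp peak in $T$ of height greater than $a$. Stationarity, Lemma 1(2) and Lemma 2 give

$$q(a)\ge3^{-d}w(a)-Ch^{-2d}e^{-cb^2}\bar\Phi(a)-C\eta\rho^{-\alpha/2}\,3^dw(a).$$

Since $\eta\rho^{-\alpha/2}\le\kappa^{-\alpha/2}$ and $\bar\Phi(a)\le w(a)$, the claim follows for large $\kappa$ and $b$.

*Step 2: choice of a level.* Let $y_i=a_-+i\eta$ for $0\le i\le i_*$, where $i_*=\lfloor(a_+-a_-)/\eta\rfloor\asymp Db/\tau$. Apply Lemma 3 with $\xi=\eta$, sum over cells, and use Step 1:

$$q(y_i)-q(y_{i+1})\le P\big(y_i<\max_Tf\le y_{i+1}\big)\le C\tau h^{-d}\bar\Phi(y_i)\le C\tau q(y_{i+1}).$$

Hence the numbers $\log\{q(y_i)/q(y_{i+1})\}$, $i<i_*$, lie in $[0,C\tau]$. By Step 1 and (5), their sum is at least $a_-i_*\eta-C\ge ci_*\tau$. So at least $ci_*$ of them are at least $c\tau$.

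Among these indices, choose one for which $(y_i,y_{i+1}]$ contains the suprema of at most $Cn/i_*$ of the $n$ library paths. With $a=y_i$ we have

$$q(a)-q(a+\eta)\ge c\tau w(a). \tag{6}$$

*Step 3: the second boundary.* For each library path with supremum in $(a,a+\eta]$, choose a point where it exceeds $a$. Let $\mathcal Z$ be the set of these points, and put

$$u(t)=a+\eta\min\{1,\operatorname{dist}(t,\mathcal Z)/\rho\},$$

with $u=a+\eta$ if $\mathcal Z$ is empty. For $\beta>0$ its Hölder constant is at most $\eta\rho^{-\beta}\le\kappa^{-\beta}D$. Thus $u\in\mathcal U$ if $\kappa$ is large. Every library path that crosses $a$ also crosses $u$, and conversely, so the two patterns agree.

Suppose that $f$ has a sharp peak $t\in T$ with height in $(a,a+\eta]$ and $\operatorname{dist}(t,\mathcal Z)\ge2\rho$. Within distance $\rho$ of $t$ we have $f\le a+\eta=u$, and elsewhere on $T$ we have $f<a$. Hence $f$ crosses $a$ but not $u$. By (6),

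$$w(a)-w(u)\ge c\tau w(a)\{1-(4\rho)^d\,\#\mathcal Z\}\ge c_1\tau w(a),$$

provided that $n\le ci_*\rho^{-d}$. The last quantity has order $N(b,\tau)$.

Take $\tau=2\varepsilon/c_1$, which is allowed for small $\varepsilon_0$, and note that $N(b,\tau)\asymp N(b,\varepsilon)$. This proves the first assertion. Since $(1+\varepsilon)(1-2\varepsilon)<1-\varepsilon$, no number approximates both $w(a)$ and $w(u)$ within relative error $\varepsilon$. ∎

We turn to the upper bounds. Let $\ell_0\ge h$ be the largest power of $1/2$ not exceeding $\ell(1)$. The closed dyadic cubes $B\subset T$ of side $\ell_0$ are called *blocks*. For $u\in\mathcal U$, define $j_B$ by $a_{j_B}\le\min_Bu<a_{j_B}+1/b$, and set

$$\pi_j=(\ell_0/h)^d\,\bar\Phi(a_j),\qquad A_B(u)=\{\max_B(f-u)>0\}.$$

Either blocks are cells, or $\ell(1)=(Db)^{-1/\beta}$ and $u$ oscillates by at most $C/b$ on each block. In both cases Lemma 1 and (5) give

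$$P(\max_Bf>a_j)\le C\pi_j,\qquad \sum_B\pi_{j_B}\le Cw(u),\qquad \pi_{j+i}\le e^{-ci}\pi_j. \tag{7}$$

Put $H(\tau)=\{\ell(1)/\ell(\tau)\}^d$, so that $N(b,\tau)\asymp Db\,\ell_0^{-d}H(\tau)/\tau$. By (3),

$$H(\tau')\ge(\tau/\tau')^{d/\gamma}H(\tau)\qquad(0<\tau'\le\tau\le1). \tag{8}$$

In particular $H(\tau)\ge\tau^{-d/\gamma}\ge1/\tau$. From now on we identify events with Borel subsets of $C(T)$.

**Lemma 4.** *For each block $B$, level index $j$ and $\tau\in(0,1]$, there is a list of at most $e^{CH(\tau)}$ brackets*
$$A^-\subset A^+\subset\{\max_Bf>a_j\},\qquad P(A^+\setminus A^-)\le C\tau\pi_j,$$
*with the following property. For each $u\in\mathcal U$ with $j_B=j$, some bracket in the list satisfies $A^-\subset A_B(u)\subset A^+$.*

We use chaining with brackets [16], arranged so that the errors add up relative to $w(u)$. It suffices to treat $\varepsilon=2^{-k_*}$ with $k_*\ge2$ and to obtain relative error $C\varepsilon$. Indeed, replacing $\varepsilon$ by $\varepsilon/C$ changes the bounds only by constants. Write $H_k=H(2^{-k})$. Let $R\ge2$ be a power of two and $\Lambda\ge\log(3R)$, both to be chosen later.

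*Strata.* The closed dyadic cubes $G\subset T$ of side $\min(1,R\ell_0)$ are called *regions*. Let $G^*$ be the union of the regions that meet $G$. Assign each path $x$ with $\max_Tx>a_0$ to a stratum $S=S_{G,j}$ as follows. The index $j\le j_*$ is the largest with $\max_Tx>a_j$. The region $G$ is the first, in a fixed order, where the maximum is attained. Put

$$\mathcal B_S(u)=\{B\subset G^*:j_B\le j\},\qquad A_S(u)=S\cap\bigcup_{B\in\mathcal B_S(u)}A_B(u),\qquad \tilde w(u)=\sum_SP(A_S(u)).$$

A crossing in $B$ forces $j\ge j_B$. Thus $A_S(u)$ consists exactly of the paths in $S$ that cross $u$ within $G^*$.

If a path of $S$ crosses $u$ in a block $B\not\subset G^*$, it exceeds $a_{j_B}$ both in $B$ and at distance at least $R\ell_0\ge Rh$ from $B$. Summing Lemma 1(2) over pairs of cells and using (7), we obtain

$$0\le w(u)-\tilde w(u)\le Cw(u)/R. \tag{9}$$

If there is only one region, then $\tilde w=w$.

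*Test sets.* Fix $S=S_{G,j}$ and $0\le k\le k_*$. A *$k$-description* consists of:

- a set $\mathcal B$ of blocks in $G^*$;
- an index $j_B\le j$ for each $B\in\mathcal B$;
- for each $B\in\mathcal B$, a bracket from the list for $(B,j_B,2^{-k})$ and, if $k\ge1$, one from the list for $(B,j_B,2^{-k+1})$.

Its *length* is
$$z=C_0(H_k+\Lambda)\sum_{B\in\mathcal B}(1+j-j_B).$$
There are at most $(3R)^d\le e^{d\Lambda}$ blocks in $G^*$. For a large constant $C_0$, the sum of $e^{-z}$ over nonempty $k$-descriptions is therefore at most

$$\Big(1+\sum_{i\ge0}e^{CH_k-C_0(H_k+\Lambda)(1+i)}\Big)^{(3R)^d}-1\le\frac{e^{-H_k-\Lambda}}{100}. \tag{10}$$

A description determines at most four sets $S\cap\bigcup_{B\in\mathcal B}A_B^\pm$, one for each sign and each precision. A *test set* is a difference $F_1\setminus F_2$ of two such sets, taken from two $k$-descriptions with the same $k$. The descriptions may coincide or be empty. The length of the test set is the sum of their lengths.

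*Good measures.* Draw $n$ paths from $Q$, and put
$$m=\frac{n\ell_0^d}{Db},\qquad \hat P=\frac1n\sum_{i=1}^n\frac{dP}{dQ}(X_i)\,\delta_{X_i}.$$
By (4) and Lemma 1(1), each draw that falls in $S_{G,j}$ has weight at most
$$(j_*+1)EV_j/n\le C\pi_j/m=:\bar p_j.$$
Call a measure $\nu$ *good on $S_{G,j}$* if every test set $F$ of length $z$ satisfies

$$|\nu(F)-P(F)|\le\lambda P(F)+\bar p_jz/\lambda\qquad\text{for all }\lambda\in(0,1]. \tag{11}$$

Bernstein's inequality gives $|\hat P(F)-P(F)|\le\sqrt{2\bar p_jP(F)z}+\bar p_jz/3$ with probability at least $1-2e^{-z}$, and this bound implies (11). If the first description is empty, then $F$ is empty. A union bound using (10) and $H_k\ge2^k$ now shows that, for each stratum $S$,

$$\hat P\text{ is good on }S\text{ with probability at least }1-e^{-\Lambda}. \tag{12}$$

**Proposition 1.** *Suppose that $\nu$ is good on every stratum and $m\ge\{H(\varepsilon)+\Lambda\}/\varepsilon$. Let $u,u'\in\mathcal U$.*

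1. *We have*
$$\Big|\sum_S\nu(A_S(u))-\tilde w(u)\Big|\le Cw(u)\Big\{\varepsilon+\sqrt{\frac{\chi\varepsilon H(\varepsilon)+\Lambda}{m}}\Big\}.$$
2. *If $\nu(A_S(u)\setminus A_S(u'))=0$ for all $S$, then $\tilde w(u)-\tilde w(u')\le C\varepsilon\{w(u)+w(u')\}$.*

*Proof.* For each $B$ and $k$, choose a bracket $A_{B,k}^\pm$ for $A_B(u)$ at precision $2^{-k}$. Put $A_{S,k}^\pm=S\cap\bigcup_{B\in\mathcal B_S(u)}A_{B,k}^\pm$, so that $A_{S,k}^-\subset A_S(u)\subset A_{S,k}^+$. The strata are disjoint, so Lemma 4 and (7) give

$$\sum_SP(A^+_{S,0})\le Cw(u),\qquad \sum_SP(A^+_{S,k}\setminus A^-_{S,k})\le C2^{-k}w(u). \tag{13}$$

Let $z_{S,k}$ be the length of the corresponding $k$-description. Each block lies in $G^*$ for at most $3^d$ regions $G$. By (7),

$$\sum_{S=S_{G,j}}\bar p_jz_{S,k}\le C\,\frac{H_k+\Lambda}{m}\sum_B\sum_{j\ge j_B}(1+j-j_B)\pi_j\le C\,\frac{H_k+\Lambda}{m}\,w(u). \tag{14}$$

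(1) Write $\Delta=\nu-P$ and $\partial_S=A^+_{S,k_*}\setminus A^-_{S,k_*}$. Telescoping gives

$$|\Delta(A_S(u))|\le|\Delta(A^+_{S,0})|+\sum_{k=1}^{k_*}\big\{|\Delta(A^+_{S,k}\setminus A^+_{S,k-1})|+|\Delta(A^+_{S,k-1}\setminus A^+_{S,k})|\big\}+|\Delta(\partial_S)|+P(\partial_S).$$

Every set on the right is a test set. By (13), the sets that come from $k$-descriptions have total probability at most $C2^{-k}w(u)$ when summed over $S$. Apply (11) to them with $\lambda^2=2^k(H_k+\Lambda)/m\le1$, and use (14):

$$\sum_S|\Delta(A_S(u))|\le Cw(u)\Big\{\varepsilon+\sum_{k=0}^{k_*}\sqrt{2^{-k}(H_k+\Lambda)/m}\Big\}.$$

By (8), $2^{-k}H_k\le(2^k\varepsilon)^{d/\gamma-1}\varepsilon H(\varepsilon)$. If $d>\gamma$, the resulting sum is geometric. Otherwise $d=\beta=1$, and it has $k_*+1\le C\sqrt\chi$ equal terms. This proves (1).

(2) This is an $\varepsilon$-net argument in the sense of [8]. The test set $F_S=A^-_{S,k_*}(u)\setminus A^+_{S,k_*}(u')$ is contained in $A_S(u)\setminus A_S(u')$, so $\nu(F_S)=0$. If its length is $z$, then (11) with $\lambda=1/2$ gives $P(F_S)\le4\bar p_jz$. By (14), $\sum_SP(F_S)\le C\varepsilon\{w(u)+w(u')\}$. Adding the bracket errors (13) for $u$ and $u'$ proves (2). ∎

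**Proof of Theorem 2.** Take $R=1/\ell_0$. There is then one region, so $\tilde w=w$ and $Z_{\sigma,\mu}=\sum_S\hat P(A_S(u))$. Take $\Lambda=C\log(b/\delta)$, with $C$ so large that $\Lambda\ge\log(3R)$ and $(j_*+1)e^{-\Lambda}\le\delta$.

By (12), $\hat P$ is good on all strata with probability at least $1-\delta$. The assumption on $n$ gives $m\ge\chi H(\varepsilon)/\varepsilon+\Lambda/\varepsilon^2$. Proposition 1(1) then bounds the relative error by $C\varepsilon$ for all $u\in\mathcal U$. ∎

**Proof of Theorem 3.** The lower bounds follow from Theorem 1. For the upper bounds, take $R=1/\varepsilon$ and $\Lambda=\log(3/\varepsilon)$. By (8), $\Lambda\le CH(\varepsilon)$ and $\Lambda\le C\chi\varepsilon H(\varepsilon)$.

Fix a stratum $S$. By (12) and Markov's inequality, with positive probability $\hat P$ is good on $S$ and has at most $2nQ(S)$ atoms there. Choose such a realization separately for each stratum, restrict it to that stratum, and let $\nu$ be the sum. Then $\nu$ is good on every stratum and has at most $2n$ atoms.

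For each atom $x\in S_{G,j}$, store the function $x\mathbf 1_{G^*}$ with weight $\nu(\{x\})$. Boundaries are positive, so this function crosses $u$ exactly when $x\in A_S(u)$. The linear estimator of this library is therefore $\sum_S\nu(A_S(u))$.

If $n=\lceil C\chi N(b,\varepsilon)\rceil$, Proposition 1(1) and (9) show that this estimator has relative error at most $C\varepsilon$. This bounds $n^*_{\rm lin}$.

If $n=\lceil CN(b,\varepsilon)\rceil$, Proposition 1(2) and (9) show that boundaries with the same pattern satisfy $|w(u)-w(u')|\le C\varepsilon\{w(u)+w(u')\}$. For each pattern that occurs, output $w(u)$ for one fixed $u$ with that pattern. For small $\varepsilon_0$, the relative error is at most $C\varepsilon$. This bounds $n^*$. ∎

### 5.1. Proofs of supporting lemmas

We record two consequences of C2. First, $1-r(t)\asymp|t|^\alpha$ for $|t|\le3$. The variable $\{f(s)+f(t)\}/2$ has variance $\{1+r(s-t)\}/2$. Hence (5) gives, for $y,y'\ge a_--1$ and $|s-t|\le3$,

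$$P(f(s)>y,\ f(t)>y')\le\bar\Phi\Big(\frac{y+y'}2\Big)e^{-cb^2|s-t|^\alpha}. \tag{15}$$

Second, fix a nonzero $\phi_0\in C_c^\infty(\mathbb R^d)$, and let $\phi=\phi_0((\cdot-t_0)/\rho)$ with $\rho\le3$. The squared Cameron–Martin norm of $\phi$ is a constant multiple of $\int|\hat\phi|^2/\psi$, which is at most $C\rho^{-\alpha}$ by scaling. Projecting on this direction gives

$$f=g+U\phi,\qquad U\text{ normal, independent of }g,\text{ with density at most }C\rho^{-\alpha/2}. \tag{16}$$

**Proof of Lemma 1.** (1) Suppose that $f(t)>a$ for some $t\in J$. Take nested cubes $J=I_0\supset I_1\supset\cdots$ containing $t$, one of each generation. By continuity there is a first $k$ with $f(t_{I_k})>a-e_k$. Then $E_{I_k}(a)$ occurs.

Now let $I$ have generation $k\ge1$. Put $Y=f(t_I)-f(t_{I'})$ and $\varsigma^2=\operatorname{Var}Y\le C2^{-k\alpha}b^{-2}$. Then $\operatorname{Cov}(Y,f(t_I))=\varsigma^2/2$. On $E_I(a)$ we have $Y>e_{k-1}-e_k=ce_k$ and $f(t_I)>a-1/b$. With $\lambda=b2^{k\alpha/2}$, exponential tilting gives

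$$P(E_I(a))\le e^{-c\lambda e_k}\,e^{\lambda^2\varsigma^2/2}\,\bar\Phi\big(a-1/b-\lambda\varsigma^2/2\big)\le C\bar\Phi(a)\exp(-c2^{k\alpha/4}). \tag{17}$$

The final bound also holds for $k=0$. Sum it over the $2^{kd}$ cubes of each generation.

(2) For $I\subset J$ and $I_1\subset J_1$, we have three bounds on $P(E_I(a)\cap E_{I_1}(a))$. Two are (17) for $I$ and for $I_1$. The third is (15) at $t_I,t_{I_1}$ with $y=y'=a-1/b$. Take their geometric mean and sum over $I$ and $I_1$.

(3) Let $s_I$ minimize $u$ on the cell $I$. Put $p_I=\bar\Phi(u(s_I))$ and $V=\sum_I\mathbf 1\{f(s_I)>u(s_I)\}$. By (15),

$$EV^2\le\sum_{I,J}(p_I+p_J)e^{-cb^2|s_I-s_J|^\alpha}\le C\,EV.$$

Therefore $w(u)\ge(EV)^2/EV^2\ge c\,EV$. ∎

**Proof of Lemma 2.** We may assume $\rho\le3$. Tile $\mathbb R^d$ by closed cubes of side $\rho/4$. Consider the pairs $(I,J)$ of tiles that meet $K$ and satisfy $\rho/2\le\operatorname{dist}(I,J)\le2\rho$. Write $M_I=\max_{I\cap K}X$, and let $J^*$ be the closed $\rho/4$-neighborhood of $J$. Define

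$$E_{IJ}=\{M=M_I>y,\ M_J\ge M_I-\eta\},\qquad F_{IJ}=\{M_I>y,\ X\le M_I\text{ on }K\setminus J^*\}.$$

Then $E_{IJ}\subset F_{IJ}$. Apply (16) with a function $\phi$ that equals one on $J$ and vanishes outside $J^*$. Both $M_I$ and $F_{IJ}$ are determined by $g$, whereas $M_J$ equals $U$ plus a function of $g$. Given $g$, the event $E_{IJ}$ thus confines $U$ to an interval of length $\eta$. Hence

$$P(E_{IJ})\le C\eta\rho^{-\alpha/2}P(F_{IJ}). \tag{18}$$

Taking $\eta=0$, $y=-\infty$ and all dyadic $\rho$ shows that the maximizer is almost surely unique.

On $F_{IJ}$ we have $M>y$ and $t^*\in I\cup J^*$. Any point lies in $I\cup J^*$ for at most $C$ pairs, so $\sum P(F_{IJ})\le CP(M>y)$. By (18), the probability that $M>y$ and $X(s)\ge M-\eta$ for some $s$ with $\rho\le|s-t^*|\le2\rho$ is at most $C\eta\rho^{-\alpha/2}P(M>y)$. Replace $\rho$ by $2^i\rho$ and sum over $i\ge0$. ∎

**Proof of Lemma 3.** Let $F$ be the set of paths in question. The Cameron–Martin formula gives

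$$P(f\in F)=e^{-a^2/2}E\big[e^{-af(t_I)};\ f+\bar f\in F\big].$$

Since $\bar f\le a\le v$, the event on the right implies $\max_If>0$. On this event $-f(t_I)\le O$, where $O=\max_If-\min_If$.

Apply (16) with a fixed $\phi$ equal to one on $T$. This supplies an independent additive constant, as in the smoothing of [12]. Both $O$ and $\xi(f+\bar f)$ are functions of $g$. Given $g$, the event confines $U$ to an interval of length $\xi(f+\bar f)$. Thus

$$P(f\in F)\le Ce^{-a^2/2}E\big[e^{aO}\xi(f+\bar f)\big].$$

Dudley's entropy bound gives $EO\le Ch^{\alpha/2}\le C/b$, and increments within $I$ have variance at most $C/b^2$. The Borell–TIS inequality [2] therefore gives $Ee^{2aO}\le C$. The lemma follows from the Cauchy–Schwarz inequality and (5). ∎

Using the uniform modulus of continuity of $f$ in Lemma 4 would cost a logarithm. The next lemma avoids this loss: whatever the drift, the oscillation at the maximizer has the same order as at a fixed point.

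**Lemma 5.** *In the setting of Lemma 2, for all $p\ge1$ and $\rho>0$,*
$$\Big\|\sup_{|s-t^*|\le\rho}|f(s)-f(t^*)|\Big\|_p\le C_p\,\rho^{\alpha/2},$$
*where $C_p$ does not depend on $K$ or $v$.*

*Proof.* Constants in this proof may depend on $p$. Write $f=\sum_{k\ge0}f_k$, where the $f_k$ are independent stationary Gaussian fields. The spectral density of $f_k$ is $\psi$ restricted to $\{|\omega|\le1\}$ for $k=0$, and to $\{2^{k-1}<|\omega|\le2^k\}$ for $k\ge1$. With $\theta=\alpha/(16p)$, put

$$\Xi_k(t)=2^{k\alpha/2}\sup_{s\in\mathbb R^d}\frac{|f_k(s)|+2^{-k}|\nabla f_k(s)|}{(1+2^k|s-t|)^\theta}.$$

The field $2^{k\alpha/2}f_k(2^{-k}\cdot)$ has a spectral measure of bounded mass, supported in $\{|\omega|\le1\}$. By Sobolev embedding, each moment of its $C^1$ norm on a unit cube is bounded uniformly in $k$. Summing $q$th powers over unit cubes, with $q>d/\theta$, gives the same conclusion for $\Xi_k(t)$ at any fixed $t$. In particular, the series for $f$ converges locally uniformly almost surely.

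Fix $k$ and replace $f_k$ by an independent copy $f_k'$. Let $t'$ maximize $X'=X-f_k+f_k'$ on $K$, and define $\Xi'_k$ from $f'_k$. The point $t'$ is independent of $f_k$, and $t^*$ is independent of $f'_k$. Hence each moment of
$$Y=\Xi_k(t')+\Xi'_k(t^*)$$
is bounded uniformly in $k$, $K$ and $v$.

Let $L=2^k|t^*-t'|$. At both $t^*$ and $t'$ we have $|X-X'|\le2^{-k\alpha/2}Y(1+L)^\theta$. Since $X'(t')\ge X'(t^*)$,

$$X(t^*)-X(t')\le2\cdot2^{-k\alpha/2}\,Y(1+L)^\theta.$$

For $x\ge1$, Lemma 2 with $y=-\infty$ now gives

$$P(x\le L<2x)\le P(Y>x^\theta)+P\big(\mathcal T(x2^{-k},\,6x^{2\theta}2^{-k\alpha/2})\big)\le Cx^{-\alpha/4}.$$

Thus $E(1+L)^{2p\theta}=E(1+L)^{\alpha/8}\le C$. Since $\Xi_k(t^*)\le Y(1+L)^\theta$, the Cauchy–Schwarz inequality gives $\|\Xi_k(t^*)\|_p\le C$.

Finally, for $|s-t^*|\le\rho$,

$$|f_k(s)-f_k(t^*)|\le C2^{-k\alpha/2}\,\Xi_k(t^*)\min\{2^k\rho,(2^k\rho)^\theta\}.$$

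Because $\theta<\alpha/2<1$, the $L^p$ norms of the right-hand sides sum to at most $C\rho^{\alpha/2}$. ∎

**Proof of Lemma 4.** Put $a=a_j$, $\eta=\tau/b$ and $\ell=\ell(\tau)$. For a fixed $\theta\in(0,1]$, let $\mathcal F_\theta$ be the set of functions $g$ on $B$ with

$$\min_Bg\in[a,a+1/b),\qquad |g(s)-g(t)|\le C\eta\,(|s-t|/\ell)^\theta.$$

We use the Kolmogorov–Tikhomirov construction [11]. Round the values of $g$ to multiples of $\eta/8$ on a lattice in $B$ with mesh at most $c\ell$ and at most $CH(\tau)$ points. There are at most $CH(\tau)/\tau$ choices for a lattice point nearest a minimizer together with its rounded value. There are boundedly many choices for each further neighboring value.

Since $1/\tau\le H(\tau)$, this divides $\mathcal F_\theta$ into at most $e^{CH(\tau)}$ classes of uniform diameter at most $\eta/2$. Choose a representative $g_0$ of each class and put $v=\max(a,g_0-\eta/2)$. Then

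$$a\le v\le g\le v+\eta\qquad\text{for every }g\text{ in the class}. \tag{19}$$

In both cases below we take $A^+=\{\max_B(f-v)>0\}$.

*Case 1: $\ell=(\tau/(Db))^{1/\beta}$.* Here $D\ell^\beta=\eta$, so $u|_B\in\mathcal F_\beta$. Apply (19) to $g=u|_B$, and take $A^-=\{\max_B(f-v)>\eta\}$. Then $A^-\subset A_B(u)\subset A^+$. Lemma 3 with $\xi=\eta$, summed over the cells in $B$, gives $P(A^+\setminus A^-)\le C\tau\pi_j$.

*Case 2: $\ell=\eta^{2/\alpha}>(\tau/(Db))^{1/\beta}$.* We first note that $\ell(1)=b^{-2/\alpha}$. This is immediate if $\beta\le\alpha/2$. If $\beta>\alpha/2$, it follows from
$$b^{-2/\alpha}>\tau^{1/\beta-2/\alpha}(Db)^{-1/\beta}\ge(Db)^{-1/\beta}.$$
So $B$ is a cell.

For $x\in C(B)$, let
$$\underline x(t)=\min_{s\in B}\{x(s)+\eta|s-t|/\ell\}$$
be its largest $(\eta/\ell)$-Lipschitz minorant. Then $\underline u\in\mathcal F_1$. Apply (19) to $g=\underline u$, and take
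$$A^-=\{\max_B(\underline f-v)>\eta\}.$$
Since $v\le u$, we have $A_B(u)\subset A^+$. If $f\le u$ on $B$, then $\underline f\le\underline u\le v+\eta$. Hence $A^-\subset A_B(u)$.

Let $t^*(x)$ be the lexicographically first maximizer of $x-v$ on $B$, and put $\zeta(x)=x(t^*)-\underline x(t^*)$. This functional is nonnegative and unchanged by adding constants. On $A^+\setminus A^-$,
$$0<\max_B(f-v)\le\eta+\zeta(f).$$
By Lemma 3, it remains to prove that $\|\zeta(x)\|_2\le C\eta$ for $x=f+\bar f$.

The identity $2\{1-r(t-t_B)\}=\|f(t)-f(t_B)\|_2^2$ and the triangle inequality give, for $s,t\in B$,
$$|\bar f(s)-\bar f(t)|\le Ca\,h^{\alpha/2}|s-t|^{\alpha/2}\le C|s-t|^{\alpha/2}.$$
Let $O_i$ be the supremum of $|x(s)-x(t^*)|$ over $s\in B$ with $|s-t^*|\le2^i\ell$. The point $t^*$ maximizes $f-(v-\bar f)$, and $\ell^{\alpha/2}=\eta$. Lemma 5 therefore gives
$$\|O_i\|_{2p}\le C_p2^{i\alpha/2}\eta.$$

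Choose $s\in B$ with $\zeta(x)=x(t^*)-x(s)-\eta|s-t^*|/\ell$. If $|s-t^*|\le\ell$, then $\zeta(x)\le O_0$. If $2^{i-1}\ell<|s-t^*|\le2^i\ell$ with $i\ge1$, then $0\le\zeta(x)\le O_i-2^{i-1}\eta$. In all cases,

$$\zeta(x)\le O_0+\sum_{i\ge1}\frac{O_i^p}{(2^{i-1}\eta)^{p-1}}.$$

Choose $p$ with $p\alpha/2<p-1$. The $L^2$ norms on the right then sum to at most $C\eta$, which completes the proof. ∎
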